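\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}

\title{Cross-conformal predictors: below the factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The error probability of a cross-conformal predictor, or of CV+,
  is known to be at most about twice the significance level.
  The factor of 2 is sharp for the leave-one-out version.
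  This paper settles the corresponding question
  for a fixed number $K$ of equal folds:
  for IID data, the factor of 2 is not sharp for any $K$.
  In the limit of long folds, the worst-case factor is exactly $3/2$ for $K=2$,
  is less than 2 for every $K$,
  and equals $2-(1+o(1))\sqrt{(\ln K)/K}$ as $K\to\infty$.
  The IID assumption cannot be weakened to exchangeability,
  under which two folds already give the factor of 2.
  The exact factor for an individual $K\ge3$ is not determined.
\end{abstract}

\section{Introduction}

Cross-conformal prediction \citep{Vovk2015} uses every training example
both for fitting and for calibration.
The $n$ training examples are divided into $K$ folds,
each fold calibrates the model fitted on the other folds,
and the resulting $K$ p-values are, in effect, averaged.
An average of p-values need not be a p-value,
and so the error probability at significance level $\epsilon$
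may exceed $\epsilon$.
This paper is about the largest possible ratio of the two
under the assumption of randomness
(the examples are IID, independent and identically distributed).

Twice the average of arbitrarily dependent p-values is a p-value
\citep{Ruschendorf1982,VovkWang2020}.
\citet{Vovk2018} applied this to cross-conformal predictors
with a small number of folds.
\citet[Theorem~4 and Remark~1]{Barber2021} added a bound for large $K$,
and concluded that the error probability never exceeds
\begin{equation}\label{eq:known}
  2\epsilon
  +
  \min\left\{\frac{2(1-1/K)}{n/K+1},\frac{1-K/n}{K+1}\right\}.
\end{equation}
The same bound holds for their interval version of the method, CV+.
The later guarantees of \citet[Chap.~6]{Angelopoulos2024},
\citet{Gasparin2025}, and \citet{Jackknife2026}
refine the second addend or shrink the prediction sets,
and they keep the leading term $2\epsilon$.

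\citet[Sect.~2.1]{Barber2021} ask whether the factor of 2 is real
or comes from the method of proof.
They answer this for $K=n$ (the jackknife+)
by an IID example with error probability at least
$2\epsilon-6\sqrt{(\ln n)/n}$;
an example for exchangeable data had been sketched
in \citet[Appendix~A]{Vovk2015}.
In applications, however, $K$ is fixed and the folds are long,
and to my knowledge the question has remained open in this case.
General results on averaging do not answer it:
the $K$ p-values are exchangeable,
but for exchangeable p-values the factor of 2 cannot be reduced
\citep{Choi2023}.
We need to know which kinds of dependence between the folds
a learning algorithm can actually create.
\citet{Linusson2017} relate this dependence, mainly empirically,
to the stability of the algorithm.
Here no stability is assumed.

Section~\ref{sec:definitions} defines the worst-case factor $c_K(\epsilon)$.
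In Sect.~\ref{sec:two} we will see that it is $3/2$ for two folds,
and that this fails under exchangeability.
Section~\ref{sec:any} shows that $c_K(\epsilon)<2$ for every $K$,
which answers the question.
Section~\ref{sec:many} contains the main result,
the size of the gap $2-c_K(\epsilon)$ for large $K$,
including the leading constant.
Section~\ref{sec:conclusion} lists what remains open,
and the proofs are collected in Appendix~\ref{app:proofs}.

We write $[n]:=\{1,\dots,n\}$ and $x^+:=\max(x,0)$.
A bar denotes the average over the $K$ folds.

\section{Cross-conformal predictors and ideal p-values}
\label{sec:definitions}

An \emph{example} consists of an object and its label
and takes values in a measurable space $\mathbf{Z}$.
The training examples $Z_1,\dots,Z_n$ and the test example $Z_{n+1}$
are IID unless stated otherwise.
Let $n=Km$ with $K\ge2$,
and let the \emph{folds} $S_1,\dots,S_K$ partition $[n]$ into sets of size $m$.

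A \emph{nonconformity measure} is a measurable function
$A:\mathbf{Z}^{n-m}\times\mathbf{Z}\to\mathbb{R}$
that is symmetric in its first $n-m$ arguments.
(This symmetry is also assumed in \eqref{eq:known}.)
The score of an example $z$ for the $k$th fold is
$A_k(z):=A((Z_i)_{i\in[n]\setminus S_k},z)$.
The \emph{cross-conformal predictor} assigns to the true label the p-value
\[
  P:=\frac{1+R_1+\dots+R_K}{n+1},
  \qquad
  R_k:=\left|\{i\in S_k\mid A_k(Z_i)\ge A_k(Z_{n+1})\}\right|,
\]
and it makes an \emph{error} at significance level $\epsilon$ if $P\le\epsilon$.

Let $\Err(K,m,\epsilon)$ be the supremum of $\Prob(P\le\epsilon)$
over all example spaces, all distributions of an example,
and all nonconformity measures.
The \emph{worst-case factor} for $K$ folds is
\begin{equation}\label{eq:factor}
  c_K(\epsilon)
  :=
  \limsup_{m\to\infty}\frac{\Err(K,m,\epsilon)}{\epsilon},
  \qquad
  \epsilon\in(0,1/2).
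\end{equation}
The distribution and the nonconformity measure are allowed to change with $m$.
The bound \eqref{eq:known} says that $c_K(\epsilon)\le2$.

It is convenient to remove the calibration noise.
Extend each example by an independent uniform number in $[0,1]$,
and use these numbers to break ties between scores;
this can only decrease $R_k$.
The \emph{ideal p-value} $U_k$ is the conditional probability, given the data,
that a fresh example is ranked above $Z_{n+1}$ by $A_k$.
Each $U_k$ is uniformly distributed on $[0,1]$, and
\begin{equation}\label{eq:U}
  U_k=u\bigl((Z_i)_{i\in[n]\setminus S_k},Z_{n+1}\bigr),
\end{equation}
where the function $u$ does not depend on $k$
and is symmetric in its first $n-m$ arguments.

\begin{lemma}\label{lem:ideal}
  For every $\delta>0$,
  \[
    \Prob(P\le\epsilon)
    \le
    \Prob(\bar U\le\epsilon+\delta)+\exp(-2m\delta^2).
  \]
  If ties between scores have probability zero, then also
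  \[
    \Prob(P\le\epsilon)
    \ge
    \Prob\left(\bar U\le\epsilon-\delta-\tfrac{1}{n+1}\right)-\exp(-2m\delta^2).
  \]
\end{lemma}

See Sect.~\ref{app:ideal} for a proof.
All upper bounds in this paper are proved in the form
``$\Prob(\bar U\le\epsilon)\le c\epsilon$ for all $\epsilon\in(0,1/2]$''.
By the lemma, such a statement gives the finite-sample guarantee
\begin{equation}\label{eq:finite}
  \Err(K,m,\epsilon)
  \le
  c(\epsilon+\delta)+\exp(-2m\delta^2),
  \qquad
  0<\delta\le1/2-\epsilon.
\end{equation}
If it holds for all large $m$, it also gives $c_K(\epsilon)\le c$.

\begin{remark}\label{rem:CV+}
  All our bounds on $c_K(\epsilon)$ remain true
  if cross-conformal predictors are replaced by CV+ in its definition.
  For the upper bounds, the reason is that the CV+ interval contains
  the cross-conformal prediction set based on absolute residuals
  \citep[Sect.~3.2]{Barber2021}.
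  For the lower bounds, we use a regression problem
  in which the two methods make the same errors.
\end{remark}

\section{Two folds}
\label{sec:two}

For two folds the worst-case factor can be found exactly.

\begin{proposition}\label{prop:two}
  For every $\epsilon\in(0,1/2)$, we have $c_2(\epsilon)=3/2$.
  For $K=2$, inequality \eqref{eq:finite} holds with $c=3/2$ for every $m$.
\end{proposition}

The upper bound is proved in Sect.~\ref{app:two},
and the lower bound in Sect.~\ref{app:lower}.
Given the test example, $U_1$ and $U_2$ are IID.
We replace each of them by a summary taking three values,
which reduces the problem to a polynomial inequality on a simplex.
\citet{Vovk2025} uses reductions of this kind
to improve inductive conformal p-values under randomness.

The next example shows that randomness is needed.
Its antithetic pair of p-values is the standard extremal one
\citep{Ruschendorf1982}.

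\begin{example}\label{ex:marked}
  Fix $\epsilon'\in(0,\epsilon)$.
  Each example contains an independent uniform number $x\in[0,1]$.
  Exactly one of the $n+1$ examples,
  chosen uniformly and independently of these numbers,
  carries a mark.
  The examples are exchangeable but not IID.
  The score is $-x$, with one exception:
  a model whose training data contain no mark
  uses the score $x-2\epsilon'$ when $x\le2\epsilon'$.

  With probability $n/(n+1)$, exactly one of the two models sees the mark.
  If, in addition, $x_{n+1}\le2\epsilon'$,
  then $R_1$ and $R_2$ are conditionally binomial with success probabilities
  $x_{n+1}$ and $2\epsilon'-x_{n+1}$, in some order,
  and so $P\to\epsilon'$ in probability as $m\to\infty$.
  The error probability is therefore at least $2\epsilon'-o(1)$.
  Since $\epsilon'$ can be arbitrarily close to $\epsilon$,
  the factor of 2 cannot be reduced under exchangeability.
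\end{example}

\begin{remark}\label{rem:equal}
  It also matters that the folds have the same size
  and are treated by the same algorithm.
  For two folds of sizes $m$ and $m+1$,
  the number of examples that a model sees can play the role of the mark,
  even for IID data.
  Equal sizes can always be arranged by discarding fewer than $K$ examples.
\end{remark}

\section{Any number of folds}
\label{sec:any}

For $K\ge3$ the models share most of their training data,
and the ideal p-values need not be independent given the test example.
But any two of them are IID given the test example and the other $K-2$ folds.
This is enough to exclude the factor of 2.

\begin{proposition}\label{prop:any}
  For all $K\ge2$, $\epsilon\in(0,1/2)$, and $p\in(0,1/2]$,
  \begin{equation}\label{eq:any}
    \frac{1}{1-p}
    \sum_{0\le j\le K(1-p)}\binom{K}{j}p^j(1-p)^{K-j}
    \le
    c_K(\epsilon)
    \le
    2-\frac{1}{18K^2}.
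  \end{equation}
  Inequality \eqref{eq:finite} holds with $c=2-1/(18K^2)$ for every $m$.
  The lower bound remains true with $\liminf$ in place of $\limsup$
  in \eqref{eq:factor}.
\end{proposition}

\begin{table}[t]
  \caption{The lower bound in \eqref{eq:any}, rounded down,
    for some common numbers of folds.}
  \label{tab:lower}
  \begin{center}
  \begin{tabular}{lcccc}
    $K$         & 2    & 5    & 10   & 20 \\
    \midrule
    $p$         & 0.5  & 0.4  & 0.4  & 0.4 \\
    lower bound & 1.50 & 1.52 & 1.57 & 1.63
  \end{tabular}
  \end{center}
\end{table}

The proof is given in Sections~\ref{app:lower} and~\ref{app:any},
and Table~\ref{tab:lower} shows some values of the lower bound.
The upper bound is numerically very close to 2.
Its purpose is to establish a strict inequality for every $K$;
the next section shows that the true gap is of a much larger order.

\section{Many folds}
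\label{sec:many}

Set
\[
  \tau_K:=\sqrt{\frac{\ln K}{K}}.
\]

\begin{theorem}\label{thm:many}
  As $K\to\infty$, uniformly in $\epsilon\in(0,1/2)$,
  \[
    c_K(\epsilon)=2-(1+o(1))\tau_K.
  \]
  More precisely:
  \begin{itemize}
  \item
    $c_K(\epsilon)\ge2-\tau_K-2/\sqrt{K}$
    for all $K\ge2$ and $\epsilon\in(0,1/2)$;
  \item
    for each $\eta\in(0,1)$ there is $K_0$, depending only on $\eta$,
    such that \eqref{eq:finite} holds with $c=2-(1-\eta)\tau_K$
    whenever $K\ge K_0$ and $m\ge K_0$.
  \end{itemize}
\end{theorem}

The theorem is proved in Sect.~\ref{app:many};
here is an outline of the upper bound.
To come close to the factor of 2,
a predictor must keep $\bar U$ just below $\epsilon$
on an event of probability almost $2\epsilon$,
while each $U_k$ is spread over $[0,2\epsilon]$ on that event.
It would like the deviations of the $U_k$ from $\epsilon$ to cancel exactly,
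as they do in Example~\ref{ex:marked}.

Group the folds in pairs and re-split each pair at random.
Since the algorithm is symmetric,
re-splitting one pair does not affect the p-values of the other folds.
This represents $\bar U$ as a sum of conditionally independent terms,
and the difficulty is to show that these terms vary.
The Hoeffding decomposition, which is available under randomness,
shows that for a predictor close to the factor of 2
they vary about as much as they would for independent p-values.
Cancellation is thus impossible,
and the predictor has to aim below $\epsilon$
by about $\sqrt{\ln K}$ standard deviations.
The cost of this margin is $\tau_K$.

Combining the theorem with Proposition~\ref{prop:any},
we see that $(2-c_K(\epsilon))/\tau_K$
lies between two positive absolute constants
for all $K\ge2$ and $\epsilon\in(0,1/2)$.
The theorem requires long folds
and makes no claim about the jackknife+, where $m=1$.

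\section{Conclusion}
\label{sec:conclusion}

For IID data and any fixed number of equal folds,
the leading term $2\epsilon$ in the known guarantees
for cross-conformal prediction and CV+ is not the right one.
We have found the right one for two folds,
and the leading term of the correction for many folds.

The values $c_K(\epsilon)$ for individual $K\ge3$ remain unknown.
For $K=5$ and $K=10$, our lower bounds are near $3/2$
and our upper bounds are only slightly below 2,
so the results do not yet justify noticeably smaller prediction sets
in these cases.
Good numerical upper bounds for them would be useful.
Another open question is the worst-case factor
under exchangeability for $K\ge3$.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:ideal}}
\label{app:ideal}

Breaking ties does not increase $P$,
and almost surely does not change it if ties have probability zero.
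So we may assume that ties are broken.
Given all examples outside $S_k$, including the test example,
$R_k$ is binomial with parameters $m$ and $U_k$.
Hoeffding's lemma \citep{Hoeffding1963} gives
\[
  \E\exp\bigl(s(R_k/m-U_k)\bigr)\le\exp\bigl(s^2/(8m)\bigr),
  \qquad s\in\mathbb{R}.
\]
By the convexity of the exponential function,
the average $\bar R/m-\bar U$ satisfies the same inequality.
Markov's inequality with $s=\pm4m\delta$ shows that each of the events
$\bar R/m-\bar U\ge\delta$ and $\bar R/m-\bar U\le-\delta$
has probability at most $\exp(-2m\delta^2)$.
Both claims now follow from $\bar R/m\le P\le\bar R/m+1/(n+1)$.

\subsection{Proof of the lower bounds
  in Propositions~\ref{prop:two} and~\ref{prop:any}}
\label{app:lower}

We make the algorithm unstable by letting it depend
on a modular sum of its training data,
a device also used by \citet{Bian2023}.
Fix $\epsilon'\in(0,\epsilon)$ and put $w:=\epsilon'/(1-p)<1$.
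Objects are pairs $(x,\omega)$ distributed uniformly on $[0,1)^2$,
and all labels are 0.
Given the training data of a model and an object $(x,\omega)$,
let $\phi$ be the sum modulo 1 of $\omega$
and the second coordinates of the model's training objects.
Set
\[
  v:=
  \begin{cases}
    \epsilon'-(1-p)x & \text{if $x\le w$ and $\phi\ge p$}\\
    \epsilon'+px     & \text{if $x\le w$ and $\phi<p$}\\
    x                & \text{if $x>w$}.
  \end{cases}
\]
The model predicts $1-v$, and the score is the absolute residual, also $1-v$.

For fixed training data and a random object,
$x$ and $\phi$ are independent and uniform.
The three cases have probabilities $\epsilon'$, $w-\epsilon'$, and $1-w$,
and in these cases $v$ is uniform on $[0,\epsilon']$, $[\epsilon',w]$,
and $[w,1]$, respectively.
Hence $v$ is uniform on $[0,1]$.
It follows that ties have probability zero
and that $U_k$ is the value of $v$
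for the test object and the $k$th model.

Let $\phi_k$ be the corresponding value of $\phi$.
We claim that $\phi_1,\dots,\phi_K$ are independent and uniform
given the test object.
Let $\Omega_l$ be the sum modulo 1 of the second coordinates in the $l$th fold;
these sums are independent and uniform.
For integers $a_1,\dots,a_K$ with sum $a$,
\[
  \sum_k a_k\phi_k
  \equiv
  a\omega_{n+1}+\sum_l(a-a_l)\Omega_l
  \pmod 1.
\]
If all coefficients $a-a_l$ vanish, then $a=Ka$, and so all $a_l$ are zero.
Thus all non-trivial Fourier coefficients
of the conditional distribution of $(\phi_1,\dots,\phi_K)$ vanish,
which proves the claim.

Consequently, $B:=|\{k\mid\phi_k<p\}|$ is binomial with parameters $K$ and $p$
and is independent of the test object.
When $x_{n+1}\le w$,
\[
  \bar U=\epsilon'+x_{n+1}\bigl(B/K-(1-p)\bigr),
\]
and so, for every $m$,
\[
  \Prob(\bar U\le\epsilon')
  \ge
  \frac{\epsilon'}{1-p}\,\Prob\bigl(B\le K(1-p)\bigr).
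\]
Apply the second part of Lemma~\ref{lem:ideal}
with $\delta:=(\epsilon-\epsilon')/2$,
let $m\to\infty$, and then let $\epsilon'\to\epsilon$.
This gives the lower bound in \eqref{eq:any}, with $\liminf$.
For $K=2$ and $p=1/2$ it equals $3/2$.

It remains to justify Remark~\ref{rem:CV+}.
In this problem the right end-point of the CV+ interval is nonnegative.
Its left end-point is the $\lfloor\epsilon(n+1)\rfloor$th smallest
of the $n$ numbers $A_k(Z_{n+1})-A_k(Z_i)$, where $k\in[K]$ and $i\in S_k$.
It is positive exactly when $R_1+\dots+R_K<\lfloor\epsilon(n+1)\rfloor$.
So CV+ misses the label 0 exactly when $P\le\epsilon$.

\subsection{Proof of the upper bound in Proposition~\ref{prop:two}}
\label{app:two}

Let $\epsilon\in(0,1/2]$.
By \eqref{eq:U}, $U_1$ and $U_2$ are IID given $Z_{n+1}$.
Set
\[
  q:=\Prob(U_1\le\epsilon\mid Z_{n+1}),
  \qquad
  r:=\Prob(\epsilon<U_1\le2\epsilon\mid Z_{n+1}).
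\]
If $\bar U\le\epsilon$,
both p-values are at most $2\epsilon$ and at least one is at most $\epsilon$.
Since $q+r\le1$,
\[
  \Prob(\bar U\le\epsilon\mid Z_{n+1})
  \le
  q^2+2qr
  =
  \frac{(5q+r)(q+r)-(q-r)^2}{4}
  \le
  \frac{5q+r}{4}.
\]
As $\E q=\E r=\epsilon$, we obtain $\Prob(\bar U\le\epsilon)\le3\epsilon/2$.

\subsection{Proof of the upper bound in Proposition~\ref{prop:any}}
\label{app:any}

The notation introduced here will also be used in Sect.~\ref{app:many}.
Fix $\epsilon\in(0,1/2]$ and write
\[
  \av{X}:=\E X/\epsilon,
  \qquad
  \|X\|:=\av{X^2}^{1/2}.
\]
These are the integral and the $L^2$ norm for the measure $\Prob/\epsilon$.
Conditional expectations are not affected by this rescaling.
Define
\[
  T_k:=(2-U_k/\epsilon)^+,
  \qquad
  I_k:=1_{\{T_k>0\}},
  \qquad
  G:=1_{\{\bar T\ge1\}},
  \qquad
  \Delta:=\av{\bar T-G}.
\]
The transformation defining $T_k$ is the standard one
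for deriving the factor of 2 (see, e.g., \citealt{Vovk2022}),
and $\Delta$ is the slack in that derivation.
By \eqref{eq:U}, the $T_k$ are exchangeable.
Under $\Prob/\epsilon$, the distribution of $T_k$ restricted to $(0,2]$
is the Lebesgue measure.
In particular,
\begin{equation}\label{eq:moments}
  \av{T_k}=\av{I_k}=2,
  \quad
  \|T_k\|^2=\tfrac83,
  \quad
  \|T_k-I_k\|^2=\tfrac23,
  \quad
  \av{|T_k-I_k|}=1.
\end{equation}
We have $0\le\bar T-G\le1$, and $\bar U\le\epsilon$ implies $G=1$.
Therefore,
\begin{equation}\label{eq:slack}
  \Prob(\bar U\le\epsilon)\le\epsilon\av{G}=(2-\Delta)\epsilon,
\end{equation}
and our task is to bound $\Delta$ from below.

Let $t:=\av{I_1(1-G)}$.
The integral of $T_1$ over a subset of $\{T_1>0\}$ of measure $t$
is at least $\int_0^t y\,dy$.
Hence
\begin{equation}\label{eq:t}
  t^2/2
  \le
  \av{T_1(1-G)}
  =
  \av{\bar T(1-G)}
  \le
  \Delta.
\end{equation}

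Put $\psi_k:=T_k-I_k\in[-1,1]$.
For $k\ne l$, the variables $\psi_k$ and $\psi_l$ are IID
given all examples outside $S_k\cup S_l$,
and so $\av{\psi_k\psi_l}\ge0$.
With \eqref{eq:moments}, this gives $\|\bar\psi\|^2\ge2/(3K)$.
On the other hand, $\av{\bar\psi}=0$,
and $\bar T\ge1\ge\bar I$ when $G=1$.
Thus
\[
  \|\bar\psi\|^2
  \le
  \av{|\bar\psi|}
  =
  2\av{(\bar I-\bar T)^+}
  \le
  2\av{\bar I(1-G)}
  =
  2t.
\]
So $t\ge1/(3K)$, and \eqref{eq:t} gives $\Delta\ge1/(18K^2)$.

\subsection{Proof of Theorem~\ref{thm:many}}
\label{app:many}

Write $\tau:=\tau_K$.
For the lower bound, take $p:=1/2-\tau/4$ in \eqref{eq:any}.
If $B$ is binomial with parameters $K$ and $p$, Hoeffding's inequality gives
\[
  \Prob\bigl(B>K(1-p)\bigr)
  =
  \Prob(B-Kp>K\tau/2)
  \le
  \exp(-K\tau^2/2)
  =
  K^{-1/2}.
\]
Since $1/(1-p)\ge2-\tau$,
we obtain $c_K(\epsilon)\ge(2-\tau)(1-K^{-1/2})\ge2-\tau-2/\sqrt{K}$.

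In the rest of the proof, $o(1)$ stands for a quantity
whose absolute value is bounded by a function of $K$ and $m$ alone
that tends to 0 as $\min(K,m)\to\infty$.
By \eqref{eq:slack}, it suffices to show that $\Delta\ge(1-o(1))\tau$.
We may assume $K\ge5$ and $\Delta\le\tau$, so that $\Delta=o(1)$.

Let $\mu$ be the average of $T_k$
over all permutations of the $n$ training examples;
it does not depend on $k$.
For $k\ne l$, let $\mu_{kl}$ be the average of $T_k$
over all permutations of the $2m$ examples in $S_k\cup S_l$;
notice that $\mu_{kl}=\mu_{lk}$.
Both averaging operations are orthogonal projections in $L^2$,
and the first of them maps $\bar T$ and $\mu_{kl}$ to $\mu$.

\subsubsection*{Step 1: the Hoeffding decomposition}

Put $N:=n-m$.
A square-integrable symmetric function of $N$ IID variables
is a sum of terms indexed by the subsets of the variables.
Each term is a symmetric function of the variables in its subset
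and has mean zero in each of them,
and this function depends only on the size of the subset
\citep[Sect.~11.4]{Vaart1998}.
Applying this for each value of $Z_{n+1}$, we obtain
\[
  T_k=\sum_{J\subseteq[n]\setminus S_k}h_J,
  \qquad
  h_J=h_{|J|}\bigl((Z_i)_{i\in J},Z_{n+1}\bigr),
\]
with the same functions $h_0,\dots,h_N$ for all $k$.
The variables $h_J$, where $J\subseteq[n]$ and $|J|\le N$,
are pairwise orthogonal.
For $j=0,\dots,N$ and any $J$ of size $j$, set
\[
  w_j:=\binom{N}{j}\|h_J\|^2,
  \qquad
  \lambda_j:=\binom{N}{j}\Big/\binom{n}{j}.
\]
Then $\sum_j w_j=8/3$,
and $\lambda_j$ is the probability
that a random $m$-element subset of $[n]$ avoids $J$.
Hence $\mu=\sum_J\lambda_{|J|}h_J$ and $\|\mu\|^2=\sum_j\lambda_jw_j$.

The terms $h_J$ with $J\cap S_1\ne\emptyset$
are orthogonal to every function of the examples outside $S_1$,
and $I_1$ is such a function.
There are $\binom{n}{j}-\binom{N}{j}$ such sets $J$ of size $j$,
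and so
\begin{equation}\label{eq:middle}
  \sum_j\lambda_j(1-\lambda_j)w_j\le\|\mu-I_1\|^2.
\end{equation}
Next, $\binom{N-m}{j}/\binom{N}{j}\le\lambda_j$,
since the left-hand side is the probability of avoiding $j$ given points
in a smaller ground set.
Therefore,
\[
  \av{T_1T_2}
  =
  \sum_j w_j\binom{N-m}{j}\Big/\binom{N}{j}
  \le
  \|\mu\|^2,
\]
which implies
\begin{equation}\label{eq:concentration}
  \|\bar T-\mu\|^2
  =
  \frac1K\|T_1\|^2+\frac{K-1}{K}\av{T_1T_2}-\|\mu\|^2
  \le
  \frac{8}{3K}.
\end{equation}

\subsubsection*{Step 2: re-splitting two folds is as good as re-splitting all}

We will show that
\begin{equation}\label{eq:nu}
  \nu:=\|\mu_{12}-\mu\|=o(1).
\end{equation}
We have $\|\bar T-G\|^2\le\Delta$.
Since $\av{G}\le\av{I_1}$, we also have $\av{G(1-I_1)}\le t$,
and so \eqref{eq:t} gives $\|G-I_1\|^2\le2t\le\sqrt{8\Delta}$.
Together with \eqref{eq:concentration} and symmetry, this yields
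\begin{equation}\label{eq:close}
  \|\mu-I_k\|
  \le
  \sqrt{8/(3K)}+\sqrt{\Delta}+(8\Delta)^{1/4}
  =
  o(1),
  \qquad k\in[K].
\end{equation}

The coefficient of $h_J$ in $\mu_{12}$ is the probability
that a random half of $S_1\cup S_2$ contains $J\cap(S_1\cup S_2)$.
If this intersection has $i$ elements,
the probability is $\binom{m}{i}/\binom{2m}{i}\le2^{-i}$.
Consequently,
\[
  \|\mu_{12}\|^2
  =
  \av{T_1\mu_{12}}
  \le
  \sum_j\gamma_jw_j,
\]
where $\gamma_j$ is the mean of $2^{-|J\cap S_2|}$
over the $j$-element sets $J\subseteq[n]\setminus S_1$.
We get the same mean by fixing $J$ and choosing $S_2$ at random
among the $m$-element subsets of $[n]\setminus S_1$.
So $\gamma_j$ is the mean product of $m$ numbers drawn without replacement
from $N$ numbers, of which $j$ equal $1/2$ and the rest equal 1.
By Maclaurin's inequality,
this is at most the $m$th power of the mean of the $N$ numbers.
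With $x:=j/N$, we thus have
\[
  \gamma_j\le(1-x/2)^m,
  \qquad
  \lambda_j=\prod_{i=0}^{m-1}\left(1-\frac{j}{n-i}\right)\ge(1-x)^m.
\]
If $x\le1/2$, then $(1-x/2)^4\le\exp(-2x)\le1-x$,
so that $\gamma_j\le\lambda_j^{1/4}$.
If $x>1/2$, then $\gamma_j\le(3/4)^m$.
Since $\lambda^{1/4}-\lambda\le\lambda^{1/4}(1-\lambda)$ for $\lambda\in[0,1]$,
in both cases
\[
  \gamma_j-\lambda_j
  \le
  \bigl(\lambda_j(1-\lambda_j)\bigr)^{1/4}+(3/4)^m.
\]
H\"older's inequality and \eqref{eq:middle} now give
\[
  \nu^2
  =
  \|\mu_{12}\|^2-\|\mu\|^2
  \le
  \sum_j(\gamma_j-\lambda_j)w_j
  \le
  \left(\tfrac83\right)^{3/4}\|\mu-I_1\|^{1/2}
  +
  \tfrac83\left(\tfrac34\right)^m,
\]
and \eqref{eq:nu} follows from \eqref{eq:close}.

\subsubsection*{Step 3: the conditional variance}

Let $L:=\lfloor K/2\rfloor$.
Let $\GG$ be the $\sigma$-algebra of events
that are invariant under permutations of the examples
within each of the sets $S_{2j-1}\cup S_{2j}$, $j\in[L]$.
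Given $\GG$, these $L$ sets of examples are split into folds
independently and uniformly.
By \eqref{eq:U}, $T_{2j-1}+T_{2j}$ depends only on the $j$th of these splits,
and for odd $K$ the variable $T_K$ depends on none of them.
So the pair sums $T_{2j-1}+T_{2j}\in[0,4]$ are conditionally independent.
Define
\[
  M:=\E(\bar T\mid\GG),
  \qquad
  \sigma^2:=\frac1K\sum_{j=1}^L\Var(T_{2j-1}+T_{2j}\mid\GG),
  \qquad
  H:=1_{\{M\ge1/2\}}.
\]
Then $\Var(\bar T\mid\GG)=\sigma^2/K$ and $\sigma^2\le2$.
Since $\av{M}=2$, we have $\av{H}\le4$, that is, $\|H\|\le2$.
The goal of this step is
\begin{equation}\label{eq:sigma}
  \av{\sigma H}\ge1-o(1).
\end{equation}

Put $\xi_k:=T_k-\mu$, so that $|\xi_k|\le2$ and $\|\xi_k\|\le\|T_k\|\le2$.
Set
\begin{align*}
  C&:=\frac2K\sum_{j=1}^L\xi_{2j-1}\xi_{2j},\\
  a&:=\frac1K\sum_{k=1}^{2L}\E\bigl(|\xi_k|\bigm|\GG\bigr),\\
  b&:=\E\bigl(|C|\bigm|\GG\bigr)+\frac4K\sum_{j=1}^L(\mu_{2j-1,2j}-\mu)^2.
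\end{align*}
The variable $\mu$ is $\GG$-measurable,
and both $\xi_{2j-1}$ and $\xi_{2j}$
have conditional mean $\mu_{2j-1,2j}-\mu$.
Expanding the variances and using the Cauchy--Schwarz inequality, we get
\[
  \sigma^2
  =
  \frac1K\sum_{k=1}^{2L}\E(\xi_k^2\mid\GG)
  +\E(C\mid\GG)
  -\frac4K\sum_{j=1}^L(\mu_{2j-1,2j}-\mu)^2
  \ge
  a^2-b.
\]
Therefore $\sigma\ge a-\sqrt{b}$.

Let us first bound $b$.
The product $\xi_1\xi_2\xi_3$ is invariant
under permutations of the examples in $S_4\cup S_5$.
Averaging over these permutations gives
\[
  \av{\xi_1\xi_2\xi_3\xi_4}
  =
  \av{\xi_1\xi_2\xi_3(\mu_{45}-\mu)}
  \le
  4\|\xi_1\|\nu
  \le
  8\nu,
\]
and the same holds for any four distinct indices.
As $\av{\xi_1^2\xi_2^2}\le16$, it follows that $\|C\|^2\le32/K+8\nu$.
By \eqref{eq:nu},
\[
  \av{bH}\le2\|C\|+2\nu^2=o(1),
  \qquad\text{and so}\qquad
  \av{\sqrt{b}\,H}\le2\av{bH}^{1/2}=o(1).
\]

Now we bound $a$.
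By \eqref{eq:concentration}, $\|M-\mu\|\le\|\bar T-\mu\|=o(1)$,
and so \eqref{eq:close} gives $\|I_k-M\|=o(1)$.
Notice that $|T_k-I_k|\le I_k$ and $I_k(1-H)\le4(I_k-M)^2$.
Using \eqref{eq:moments}, we obtain
\begin{align*}
  \av{|\xi_k|H}
  &\ge
  \av{|T_k-I_k|}-\av{I_k(1-H)}-\av{|I_k-\mu|H}\\
  &\ge
  1-4\|I_k-M\|^2-2\|I_k-\mu\|
  =
  1-o(1).
\end{align*}
Since $H$ is $\GG$-measurable and $2L/K\ge1-1/K$,
this gives $\av{aH}\ge1-o(1)$ and proves \eqref{eq:sigma}.

\subsubsection*{Step 4: from variance to slack}

Fix $\theta\in(0,1)$.
We claim that, once $K$ exceeds a bound depending only on $\theta$,
\begin{equation}\label{eq:cost}
  \E(\bar T-G\mid\GG)\ge s:=(1-\theta)\sigma\tau
  \qquad
  \text{on the event $\{H=1,\ \sigma\ge\theta\}$}.
\end{equation}
If $M\ge1+s$, this follows from $G\le1$.

Suppose $M<1+s$.
We use the Berry--Esseen theorem \citep[Sect.~XVI.5]{Feller1971}
in the following form.
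If independent centred variables are bounded by $\beta$ in absolute value
and their sum has variance $\rho^2>0$,
then the distribution function of the standardized sum
differs from the standard Gaussian distribution function $\Phi$
by at most $C_0\beta/\rho$, where $C_0$ is an absolute constant.
Apply it conditionally to the centred pair sums,
with $\beta=4$ and $\rho=\sigma\sqrt{K}$:
\[
  \Prob(\bar T<1\mid\GG)
  \ge
  \Prob(\bar T-M\le-s\mid\GG)
  \ge
  \Phi\bigl(-(1-\theta)\sqrt{\ln K}\bigr)-\frac{4C_0}{\theta\sqrt{K}}.
\]
Since $M\ge1/2$, Chebyshev's inequality gives
$\Prob(\bar T<1/4\mid\GG)\le32/K$.
The variable $\bar T-G$ is nonnegative,
and it is at least $1/4$ when $1/4\le\bar T<1$.
Hence
\[
  \E(\bar T-G\mid\GG)
  \ge
  \frac14\left(
    \Phi\bigl(-(1-\theta)\sqrt{\ln K}\bigr)
    -\frac{4C_0}{\theta\sqrt{K}}-\frac{32}{K}
  \right).
\]
For fixed $\theta$,
the right-hand side is of order $K^{-(1-\theta)^2/2}/\sqrt{\ln K}$.
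It therefore exceeds $2\tau\ge s$ for large $K$,
which proves \eqref{eq:cost}.

Integrating \eqref{eq:cost} and using \eqref{eq:sigma} and $\av{H}\le4$,
we conclude that
\[
  \Delta
  \ge
  (1-\theta)\tau\,\av{\sigma H1_{\{\sigma\ge\theta\}}}
  \ge
  (1-\theta)\bigl(1-4\theta-o(1)\bigr)\tau.
\]
Given $\eta\in(0,1)$, take $\theta:=\eta/6$.
Then $\Delta\ge(1-\eta)\tau$ as soon as $\min(K,m)$ exceeds a bound
depending only on $\eta$.
By \eqref{eq:slack} and Lemma~\ref{lem:ideal}, this completes the proof.

\end{document}
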